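# Sampled Asymmetric REINFORCE at Any Learning Rate

Claude

*Autonomous unpublished manuscript*

### Limit policies with shared features

**Abstract.** Asymmetric REINFORCE (AsymRE) trains a policy on samples from a fixed behavior policy $\mu$, weighting each sample by its reward minus a baseline $V$. Arnal et al. (2025) identified its limit and found a phase transition at the mean reward $V^\mu$. Their analysis uses exact gradients, small steps and a tabular policy. We remove these three restrictions together. For every log-linear autoregressive policy, every baseline and every bounded, non-summable learning-rate schedule, the parameters of the sampled algorithm almost surely acquire a limiting velocity. This velocity belongs to a finite set that does not depend on the schedule, and the time-averaged policy approaches the corresponding equilibrium policies at an explicit rate. No concavity is assumed. We extend the phase transition to shared features, and we give sharp conditions on the schedule for convergence of the last iterate in the tabular case.

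## 1 Introduction

Rollouts from a large language model (LLM) are expensive, so reinforcement learning pipelines often train on data produced by an older model. AsymRE (Arnal et al., 2025) does so without importance weights, by stochastic gradient ascent on
$$J(\pi)=\mathbb E_{y\sim\mu}\big[(r(y)-V)\log\pi(y)\big].$$
Theorem 1 of that paper describes exact gradient ascent on $J$ with one logit per response. For $V<V^\mu$, the limit is a thresholded reweighting of $\mu$. For $V=V^\mu$, it is supported on the maximizers of $\mu(y)(r(y)-V)$. For $V>V^\mu$, it depends on the initialization.

Three obstacles separate this result from the sampled algorithm. The gradient noise does not fade during training, because samples come from $\mu$. Negative advantages can make $J$ unbounded, so there may be no stationary parameter to approach. Finally, when tokens share parameters, $J$ can be neither concave nor convex, even for $V<V^\mu$.

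We prove the following.

- **Theorem 1** describes the almost sure behavior of sampled AsymRE for all log-linear autoregressive policies and all baselines. The learning rate may be constant and arbitrarily large.
- **Theorem 2** extends the three regimes to shared features. Above the critical baseline, the last iterate converges for every schedule.
- **Theorem 3** treats the tabular case. Below the critical baseline, the time-averaged policy converges to the limit of Arnal et al., with no bias from the learning rate. When several arms survive, the last iterate converges exactly when $\eta_k\log k\to0$ below the critical baseline (for nonincreasing schedules), and exactly when $\sum\eta_k^2<\infty$ at it.

## 2 Related works

**Off-policy REINFORCE.** The closest result is Theorem 1 of Arnal et al. (2025), whose proof for $V<V^\mu$ takes $\eta<1/(V^\mu-V)$. Le Roux et al. (2025) point out that negative rewards make the objective unbounded. Huo et al. (2026) study the signed population objective of an exponential family and the stability of its finite equilibrium. Wang et al. (2026) prove convergence rates with a periodically refreshed behavior policy, for exact gradients, tabular bandits and positive rewards. Cao et al. (2026) give statistical guarantees for a KL-regularized form of AsymRE. Mei et al. (2024) allow arbitrary constant learning rates for *on-policy* gradient bandits. To our knowledge, no earlier work determines the limits of sampled, unregularized AsymRE.

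**Unbounded objectives.** Exact gradient descent with small steps on a smooth convex function has a limiting velocity, given by a minimum-norm point (Pazy, 1971; Hirai and Sakabe, 2024; Sakabe, 2026). This gives the velocity in the first case of Theorem 2 when there is no noise and steps are small. For nonconvex definable potentials, Do et al. (2026) prove convergence in direction of the gradient flow; see also arXiv:2612.33902 on non-oscillation. These results do not address persistent noise or large steps.

**Techniques.** We combine fluid limits (Dai, 1995), the Lyapunov method for stochastic approximation (Benaïm, 1999; Benaïm et al., 2005), and a piecewise linear instance of the chain rule for conservative fields (Bolte and Pauwels, 2021). The condition $\eta_k\log k\to0$ is a classical sufficient condition for tracking an ODE (Benaïm, 1999). That time averages can match moments at any step size is the principle behind herding (Welling, 2009). The limits we obtain involve information projections (Csiszár, 1975) and sparsemax (Martins and Astudillo, 2016).

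## 3 Setting

There are finitely many prompts $x$, and responses $y$ are sequences of bounded length over a finite vocabulary. A *prefix* $s$ is a prompt together with the tokens generated so far. The next token is drawn from
$$\pi_\theta(a|s)\propto\pi_{\rm ref}(a|s)\,e^{\langle\phi(s,a),\theta\rangle},\qquad\theta\in\mathbb R^d,$$
where $\pi_{\rm ref}>0$ and the features $\phi$ are arbitrary. This includes training the output layer of a language model, and training a linearized network.

A *policy* is any family of distributions $\pi(\cdot|s)$. A model is *one-step* if each response is a single action. It is *tabular* if, in addition, there is one prompt and the features are the standard basis vectors $e_y$.

**Learning rates.** A *schedule* is a bounded deterministic sequence $\eta_k>0$ with $t_k:=\sum_{i<k}\eta_i\to\infty$. Every positive constant is a schedule. We write
$$\pi_k=\pi_{\theta_k},\qquad\bar\pi_k(a|s)=\frac1{t_k}\sum_{i<k}\eta_i\pi_i(a|s).$$

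## 4 Sampled Asymmetric REINFORCE

**Definition 1.** Given bounded i.i.d. arrays of weights $W_k$, *sampled AsymRE* is the iteration
$$\theta_{k+1}=\theta_k+\eta_k\sum_{s,a}W_k(s,a)\nabla\log\pi_{\theta_k}(a|s).\tag{1}$$
In the *single-sample* version, one draws a prompt $x$ and a response $y\sim\mu(\cdot|x)$. The weight is $r(x,y)-V(x)$ on the pairs $(s,a)$ along $y$, and zero elsewhere. *Expected AsymRE* replaces $W_k$ by its mean.

Minibatches and the empirical group baseline $\hat V+\delta V$ of Arnal et al. also have the form (1). Put
$$\alpha=\mathbb EW_k,\qquad b_s=\sum_a\alpha(s,a),\qquad m=\sum_{s,a}\alpha(s,a)\phi(s,a).$$
The mean update direction at a policy $\pi$ is
$$D(\pi)=m-\sum_{s,a}b_s\,\pi(a|s)\phi(s,a).$$
In the single-sample version, $b_s=\mathbb P_\mu(s)(V^\mu(s)-V(x))$, where $V^\mu(s)$ is the mean reward of $\mu$ given $s$. Good and bad prefixes can therefore have opposite signs.

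**Intuition.** Far from the origin, a softmax resembles an argmax. Define
$$h(z)=\langle m,z\rangle-\sum_sb_s\max_a\langle\phi(s,a),z\rangle,\qquad\Psi(z)=h(z)-\tfrac12|z|^2.$$
The objective differs from $h$ by a bounded amount. The ratio $\theta_k/t_k$ behaves like a stochastic ascent on $\Psi$ with steps $\eta_k/t_{k+1}$, and these steps vanish even when $\eta_k$ does not.

**Dynamics with arbitrary features.** Let
$$\Delta(s,a;z)=\max_{a'}\langle\phi(s,a'),z\rangle-\langle\phi(s,a),z\rangle,\qquad A_z(s)=\{a:\Delta(s,a;z)=0\}.$$
The *equilibrium policies* with velocity $g$ form the polytope
$$\Pi_g=\{\pi:\ D(\pi)=g,\ \ \operatorname{supp}\pi(\cdot|s)\subseteq A_g(s)\text{ for all }s\}.$$
Let $\mathcal G=\{g:\Pi_g\ne\emptyset\}$ and $L=\frac14\sum_sb_s^+\max_{a,a'}|\phi(s,a)-\phi(s,a')|^2$.

**Theorem 1 (Sampled AsymRE for log-linear policies).** *The set $\mathcal G$ is finite. For every schedule and every $\theta_0$, there is almost surely a random $g\in\mathcal G$ such that:*

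1. *$\theta_k=t_kg+O(\sqrt{t_k\log t_k})$. Hence, for all $s,a$,*
$$\log\pi_k(a|s)=-t_k\Delta(s,a;g)+O(\sqrt{t_k\log t_k}).$$
2. *$\operatorname{dist}(\bar\pi_k,\Pi_g)=O\big(\sqrt{(\log t_k)/t_k}\big)$.*
3. *$\operatorname{dist}(\pi_k,\Pi_g)\to0$ if $\eta_k\log k\to0$. The same holds for expected AsymRE with a constant rate $\eta$ satisfying $\eta L<2$.*

*Conversely, if $g$ is a strict local maximizer of $\Psi$, the run started at $\theta_0=Rg$ has velocity $g$ with probability tending to one as $R\to\infty$.*

All proofs are in Appendix A. Constants in almost sure bounds may depend on the run.

**When the equilibrium policy is unique.** Suppose every $b_s$ is nonzero, and choose $a_s\in A_g(s)$ for each $s$. If the vectors $\phi(s,a)-\phi(s,a_s)$, with $a\in A_g(s)\setminus\{a_s\}$, are jointly linearly independent, then the equation $D(\pi)=g$ makes $\Pi_g$ a single policy. Parts 2 and 3 then give convergence to that policy.

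Independence holds for separate logits at each prefix, and for an output layer over linearly independent prefix embeddings. It also holds for Lebesgue-almost every feature map whenever $g\neq0$. Indeed, generic families of this form are either independent or spanning, and these vectors are all orthogonal to $g$.

**The phase transition with shared features.** In a one-step model with baseline $V(x)=V^\mu(x)+\delta V$, every $b_s$ has the sign of $-\delta V$. The next theorem covers these three cases. Let $\mathcal P$ be the polytope of all values of $D$. When no $b_s$ vanishes, define
$$\pi_g=\arg\min_{\pi\in\Pi_g}\sum_s|b_s|\,\mathrm{KL}_s(\pi\|\pi_{\rm ref}),$$
where $\mathrm{KL}_s$ is the divergence at prefix $s$. The minimizer is unique by strict convexity.

**Theorem 2 (Three regimes).** *The following hold almost surely.*

- *If all $b_s>0$, then $g$ is the point of $\mathcal P$ of minimum norm, for every initialization and schedule. Under either condition of Theorem 1(3), $\pi_k\to\pi_g$.*
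- *If all $b_s=0$, then $g=m$. If $\sum\eta_k^2<\infty$, then $\pi_k(\cdot|s)$ converges to the distribution on $A_m(s)$ proportional to $\pi_0(a|s)e^{\langle\phi(s,a),M_\infty\rangle}$, for a centered random vector $M_\infty$. For expected AsymRE this holds for every schedule, with $M_\infty=0$.*
- *If all $b_s<0$, then $\pi_k\to\pi_g$ for every schedule, and $\operatorname{supp}\pi_g(\cdot|s)=A_g(s)$.*

*In the last case, suppose also that the algorithm is single-sample, the model is one-step, $\mu$ has full support, no advantage $r(x,y)-V(x)$ is zero, and $\sum\eta_k^2=\infty$. Then almost surely the surviving actions of each prompt share one feature vector. The velocities that have positive probability from some initialization are exactly the local maximizers of the norm on $\mathcal P$.*

**Sharp conditions in the tabular setting.** Consider single-sample AsymRE on a finite set $Y$, with $\mu$ of full support and $r$ nonconstant. Here $\alpha_y=\mu(y)(r(y)-V)$ and $b=V^\mu-V$.

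**Theorem 3 (Sampled AsymRE for tabular policies).** *For every schedule and initialization, the following hold almost surely.*

- *If $V<V^\mu$, let $\pi^*(y)=(\alpha_y-\tau)^+/b$, where $\tau$ makes the sum equal to one. Then*
$$\bar\pi_k=\pi^*+O\big(\sqrt{(\log t_k)/t_k}\big),\qquad t_k^{-1}\log\pi_k(y)\to-(\tau-\alpha_y)^+.$$
*If $\pi^*$ has at least two atoms and the schedule is nonincreasing, then $\pi_k$ converges if and only if $\eta_k\log k\to0$.*
- *If $V=V^\mu$, the mass outside $Y^*=\arg\max_y\alpha_y$ decays exponentially in $t_k$. If $|Y^*|\ge2$, then $\pi_k$ converges if and only if $\sum\eta_k^2<\infty$.*
- *If $V>V^\mu$, then $\pi_k$ converges to a policy supported in $Y_c=\{y:\alpha_y+|b|>\max_{y'}\alpha_{y'}\}$. If $\sum\eta_k^2=\infty$ and $V\notin r(Y)$, the limit is a point mass.*

*In the last case, each point mass on $Y_c$ is the limit with probability arbitrarily close to one from a suitable initialization.*

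**Comparison to expected AsymRE.** With tabular features and deterministic weights, Theorem 2 gives the three limits of Arnal et al., through the computations in Appendix A.4. For $b>0$ we have $L=b/2$, so the last iterate converges for $\eta<4/b$, and the average converges for every $\eta$.

Sampling affects the three regimes differently. At a constant learning rate, a limit with several atoms persists only as a time average below $V^\mu$. At $V^\mu$, ties destroy convergence of the iterates. Above $V^\mu$, the iterates still converge.

## 5 Examples

### 5.1 Bandits

The constant $2$ in Theorem 1(3) cannot be increased. Take $\mu=(\frac13,\frac23)$, $r=(\frac32,\frac34)$ and $V=0$. Then $\alpha=(\frac12,\frac12)$, $b=1$ and $L=\frac12$. Expected AsymRE maps the logit difference $u$ to $u-\eta\tanh(u/2)$.

For $\eta>4$, the equation $2u=\eta\tanh(u/2)$ has a positive solution, which gives a cycle $u,-u,u,\dots$. The last iterate oscillates, while the average tends to $\pi^*=(\frac12,\frac12)$.

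### 5.2 A two-token model

For autoregressive policies, the sign condition in Theorem 2 cannot be replaced by $V<V^\mu$. Let $d=1$. The first token either stops, with feature $0$ and reward $1$, or continues, with feature $1$. In the second case there are three final tokens, with features $(-9,3,6)$ and rewards $(0,1,0)$.

Let $\mu=\pi_{\rm ref}$ be uniform at each prefix, and take $V=\frac12<V^\mu=\frac23$. The two prefixes have $b_s=\frac16$ and $b_s=-\frac1{12}$, and $m=\frac5{12}$. Thus $h(z)=\frac34z$ for $z>0$ and $h(z)=-\frac13z$ for $z<0$. Both $\frac34$ and $-\frac13$ are strict local maximizers of $\Psi$. By Theorem 1, each occurs from a suitable initialization, for every schedule. The first yields a deterministic policy of reward $0$, and the second one of reward $1$.

## 6 Conclusion

The limiting velocity of sampled AsymRE lies in a finite set determined by the mean weights and the features. The learning rate can affect which element is selected, and whether the corresponding policies are approached by the iterates or only by their averages.

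**Limitations and possible improvements.** The results are asymptotic and concern fixed features and a fixed behavior policy. When $\Pi_g$ is not a single policy, we show only that the average approaches this set. If the $b_s$ also have mixed signs, the same restriction applies to Theorem 1(3). Feature learning and adaptive optimizers are not covered.

## References

- C. Arnal, G. Narozniak, V. Cabannes, Y. Tang, J. Kempe, R. Munos. Asymmetric REINFORCE for off-policy reinforcement learning: Balancing positive and negative rewards. arXiv:2506.20520, 2025.
- M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
- M. Benaïm, J. Hofbauer, S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*, 2005.
- J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.*, 2021.
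- H. Cao, Y. Yuan, T. Xie. Anatomy of off-policy policy gradient: Importance sampling, KL regularization, and baselines. arXiv:2610.25725, 2026.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.
- J. G. Dai. On positive Harris recurrence of multiclass queueing networks. *Ann. Appl. Probab.*, 1995.
- T. Do, A. Jentzen, B. Kuckuck. On the gradient conjecture at infinity. arXiv:2610.29211, 2026.
- P. Hall, C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
- H. Hirai, K. Sakabe. Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems. *FOCS*, 2024.
- A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- Y. Huo, C. Wang, Y. Huang, J. Zhang, J. Jiang. Breaking the curse of repulsion. arXiv:2602.10430, 2026.
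- N. Le Roux et al. Tapered off-policy REINFORCE. arXiv:2503.14286, 2025.
- A. Martins, R. Astudillo. From softmax to sparsemax. *ICML*, 2016.
- J. Mei et al. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*, 2024.
- *Non-oscillation of gradient trajectories for definable potentials.* arXiv:2612.33902, 2026.
- A. Pazy. Asymptotic behavior of contractions in Hilbert space. *Israel J. Math.*, 1971.
- K. Sakabe. Nesterov's accelerated gradient for unbounded convex functions finds the minimum-norm point in the dual space. arXiv:2602.08618, 2026.
- Z. Wang, Y. Chen, Y. Li, B. Ding. Fine-tuning on self-generated and reward-weighted data. arXiv:2609.36945, 2026.
- M. Welling. Herding dynamical weights to learn. *ICML*, 2009.

## Appendix A. Proofs of Theorems 1, 2 and 3

### A.1 Preliminaries

Positive constants $c,C$ may change from line to line. Write (1) as
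$$\theta_{k+1}=\theta_k+\eta_k(D(\pi_k)+\xi_k),\qquad M_k=\sum_{i<k}\eta_i\xi_i,$$
where the $\xi_k$ are bounded martingale differences. Let $B$ be a deterministic bound for all $|D(\pi)|$ and all $|D(\pi_k)+\xi_k|$. Interpolate $\theta_k$ and $M_k$ linearly between the times $t_k$ to obtain $\theta(t)$ and $M(t)$.

The definitions give, for every policy $p$,
$$\langle D(p),z\rangle=h(z)+\sum_{s,a}b_s\,p(a|s)\Delta(s,a;z),\tag{2}$$
and also
$$ce^{-\Delta(s,a;\theta)}\le\pi_\theta(a|s)\le Ce^{-\Delta(s,a;\theta)},\qquad\pi_\theta(a|s)\Delta(s,a;\theta)\le C.\tag{3}$$

**Noise.** The maximal Azuma–Hoeffding inequality gives
$$\mathbb P\Big(\sup_{0\le u\le T}|M(t+u)-M(t)|\ge\lambda\Big)\le C\exp\Big(-\frac{c\lambda^2}{\hat\eta(T+2\hat\eta)}\Big),\tag{4}$$
where $\hat\eta$ is the largest step meeting $[t,t+T]$. The Borel–Cantelli lemma yields three almost sure facts.

- **(N1)** $M(t)=O(\sqrt{t\log t})$.
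- **(N2)** For each $\varepsilon>0$ there is a constant $\kappa$ such that, with $T=\kappa\log t$, eventually $\sup_{u\le T}|M(t+u)-M(t)|\le\varepsilon T$.
- **(N3)** If $\eta_k\log k\to0$, then $\sup_{u\le1}|M(t+u)-M(t)|\to0$.

For (N1) and (N2), apply (4) to windows with integer endpoints. For (N3), use windows of length $2$ starting at $t_k$, where $\hat\eta=o(1/\log k)$.

We also use two standard almost sure statements (see Hall and Heyde, 1980). A real martingale with bounded increments converges if its predictable variation is finite. Otherwise it is unbounded above and below, and is negligible compared with that variation. Second, a series of bounded nonnegative adapted terms converges if and only if the series of their conditional expectations does.

**Crossings.** Suppose $f$ is Lipschitz on a half-line and $\liminf f<\ell<\limsup f$. Then, for every small enough $\rho>0$, there are $T_n\to\infty$ with
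$$f(T_n)=\ell,\qquad f(T_n+\rho)\le\ell.\tag{5}$$
To see this, fix a level between $\liminf f$ and $\ell$, and take the last visit to $\ell$ before a visit to that lower level.

**Rescaled paths.** An *$\varepsilon$-path* is a $2B$-Lipschitz map $z:[0,1]\to\mathbb R^d$, together with a measurable family of policies $p_u$, such that for all $u,s,a$,
$$\Big|z(u)-z(0)-\int_0^uD(p_v)\,dv\Big|\le\varepsilon,\qquad p_u(a|s)\Delta(s,a;z(u))\le\varepsilon.$$
By (3), the map $z(u)=\theta(t+Tu)/T$, with the policies used by the algorithm at those times, is an $\varepsilon$-path for
$$\varepsilon=\frac1T\Big(C+\sup_{u\le T}|M(t+u)-M(t)|\Big).\tag{6}$$
The next lemma holds for any action sets and any $m,b,\phi$. It does not require bounded starting points.

**Lemma 1.**

*(a) Let $(z_n,p^n)$ be $\varepsilon_n$-paths with $\varepsilon_n\to0$. Along a subsequence, $z_n-z_n(0)$ converges uniformly to a path $\zeta$, and there are policies $p_u$ with the following properties. For almost every $u$, we have $\zeta'(u)=D(p_u)$, and $\Delta(s,a;z_n(u))\to0$ whenever $p_u(a|s)>0$. For every $u$,*
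$$h(z_n(u))-h(z_n(0))\to\int_0^u|\zeta'|^2.$$

*(b) There are $\varepsilon_0,K,c_1>0$ such that every $\varepsilon_0$-path with $h(z(0))\ge K$ satisfies $h(z(1))\ge h(z(0))+c_1$.*

*Proof.* (a) Pass to a subsequence along which $z_n-z_n(0)\to\zeta$ uniformly and $p^n\to p$ weakly in $L^2$. The limit $p$ takes values in the closed convex set of policies, and $\zeta'=D(p)$ because $D$ is affine.

The functions $\Delta(s,a;z_n(\cdot))$ are nonnegative and uniformly Lipschitz. We may therefore assume that each converges uniformly, either to $+\infty$ or to a Lipschitz function $\Delta_{s,a}\ge0$. In the first case, $p_u(a|s)=0$ almost everywhere. In the second, weak convergence gives $\int p_u(a|s)\Delta_{s,a}(u)\,du=0$. This proves the claim on supports.

For each $s$, at least one action $a$ has a finite limit $\Delta_{s,a}$. For every such $a$, the increment of $\max_{a'}\langle\phi(s,a'),z_n\rangle$ between $0$ and $u$ converges to
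$$H_s(u)=\langle\phi(s,a),\zeta(u)\rangle+\Delta_{s,a}(u)-\Delta_{s,a}(0).$$
At almost every $u$ with $p_u(a|s)>0$, the function $\Delta_{s,a}$ is differentiable and attains its minimum $0$. Its derivative then vanishes, so $H_s'=\langle\phi(s,a),\zeta'\rangle$. Averaging over $a\sim p_u(\cdot|s)$ gives
$$\Big(\langle m,\zeta\rangle-\sum_sb_sH_s\Big)'=\langle D(p_u),\zeta'\rangle=|\zeta'|^2.$$
Integration proves the last claim.

(b) For each choice $S=(S_s)$ of nonempty action sets, let $\mathcal P_S$ be the polytope of values $D(q)$ with $q$ supported in $S$. Choose $c_0>0$ at most $\operatorname{dist}(0,\mathcal P_S)$ for every $S$ with $0\notin\mathcal P_S$. Put $c_1=c_0^2/2$ and $K=1+2B\operatorname{Lip}(h)$.

If no $\varepsilon_0$ works, apply (a) to a sequence of counterexamples with $\varepsilon_n\to0$. They satisfy $h(z_n(u))\ge1$ throughout $[0,1]$. For almost every $u$ and every policy $q$ supported within the support of $p_u$, equation (2) gives $\langle D(q),z_n(u)\rangle\ge1-o(1)$. Thus $D(q)\ne0$ for all such $q$, and so $|\zeta'(u)|=|D(p_u)|\ge c_0$. The increments of $h$ have a limit of at least $c_0^2$, a contradiction. ∎

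### A.2 Proof of Theorem 1

**Finiteness.** Suppose $g,g'\in\mathcal G$ satisfy $A_g(s)=A_{g'}(s)$ for all $s$. Then $g-g'$ is a linear combination of differences of features within these sets. Such differences are orthogonal to both $g$ and $g'$, so $g=g'$. There are only finitely many choices of the sets.

**Existence of the velocity.** Fix a run satisfying (N1), and put $\psi(t)=\Psi(\theta(t)/t)$. For $t\ge1$, this is a Lipschitz function of $\log t$. We first prove:

> $(\star)$ If $T_n\to\infty$, $0<\rho\le1$, and $\limsup_n[\psi((1+\rho)T_n)-\psi(T_n)]\le0$, then every limit point of $\theta(T_n)/T_n$ belongs to $\mathcal G$.

By (6), the maps $z_n(u)=\theta((1+u)T_n)/T_n$ are $o(1)$-paths with bounded starting points. Along a subsequence realizing a given limit point, Lemma 1(a) gives $z_n\to z$. For almost every $u$, the policy $p_u$ is supported in $A_{z(u)}$, and
$$z'=D(p_u),\qquad(h\circ z)'=|z'|^2,\qquad\langle z,z'\rangle=h(z).$$
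The last identity is (2). Set $v(u)=z(u)/(1+u)$. Since $h$ is positively homogeneous,
$$\frac d{du}\Psi(v)=\frac{|z'|^2}{1+u}-\frac{2\langle z,z'\rangle}{(1+u)^2}+\frac{|z|^2}{(1+u)^3}=(1+u)|v'|^2.$$
The hypothesis gives $\Psi(v(\rho))\le\Psi(v(0))$, so $v$ is constant on $[0,\rho]$. For almost every $u$ in this interval, $D(p_u)=v(0)$ and $p_u$ is supported in $A_{v(0)}$. Hence $v(0)\in\mathcal G$, proving $(\star)$.

If $\psi$ did not converge, we could choose $\ell\notin\Psi(\mathcal G)$ strictly between its lower and upper limits. Applying (5) in logarithmic time, and then $(\star)$, would give an element of $\mathcal G$ at level $\ell$. Thus $\psi$ converges. By $(\star)$, every limit point of $\theta(t)/t$ now lies in $\mathcal G$. The limit set of a bounded continuous path is connected, so $\theta(t)/t$ converges to some $g\in\mathcal G$.

**Reduction to the leading actions.** Since $\mathcal G$ is finite, we may fix a deterministic $g\in\mathcal G$ and work on the event that it is the velocity. Put $w(t)=\theta(t)-tg$ and $w_k=w(t_k)$. Let $\tilde\pi_w(\cdot|s)$ be $\pi_w(\cdot|s)$ conditioned on $A_g(s)$, and define
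$$G(w)=\langle m-g,w\rangle-\sum_sb_s\log\sum_{a\in A_g(s)}\pi_{\rm ref}(a|s)e^{\langle\phi(s,a),w\rangle}.$$
Its gradient $\nabla G(w)=D(\tilde\pi_w)-g$ is bounded and Lipschitz. Also $\tilde\pi_{\theta_k}=\tilde\pi_{w_k}$, and
$$w_{k+1}=w_k+\eta_k\big(\nabla G(w_k)+\epsilon_k+\xi_k\big),\qquad\epsilon_k=D(\pi_k)-D(\tilde\pi_{w_k}).\tag{7}$$
On our event $w(t)=o(t)$. By (3), both $\pi_k-\tilde\pi_{w_k}$ and $\epsilon_k$ are $O(e^{-ct_k})$. In particular,
$$\sum_k\eta_k(1+|w_k|)|\epsilon_k|<\infty.$$

**Part 1.** Let $\tilde h$ be the function $h$ for the action sets $A_g(s)$ and the vector $m-g$. Take $\varepsilon_0,K,c_1$ from Lemma 1(b) for these data.

By (N2), (3) and (7), there is $\kappa$ such that, with $T(t)=\kappa\log t$, the map $u\mapsto w(t+Tu)/T$ and the policies $\tilde\pi_{w_k}$ form an $\varepsilon_0$-path for all large $t$. If $\tilde h(w(t))\ge KT(t)$ at a sufficiently large $t$, then, with $t'=t+T(t)$,
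$$\tilde h(w(t'))\ge\tilde h(w(t))+c_1(t'-t)\ge(K+c_1)T(t)\ge KT(t').$$
Iterating would give linear growth, contrary to $w(t)=o(t)$. Hence $\tilde h(w(t))\le C\log t$ eventually.

By (2) and (3), $\langle w,\nabla G(w)\rangle=\tilde h(w)+O(1)$. Squaring (7) and summing therefore gives, for large $k$,
$$|w_k|^2\le Ct_k\log t_k+2\sum_{i<k}\eta_i\langle w_i,\xi_i\rangle.$$
For integers $n\ge2$ and $j\ge0$ with $2^j\le Cn$, consider the martingale $\sum_i\eta_i\langle w_i,\xi_i\rangle\mathbf 1_{|w_i|\le2^j}$. By Azuma–Hoeffding, its absolute value stays below $C2^j\sqrt{n\log n}$ up to time $n$, except with probability $O(n^{-3})$. Since $|w_i|\le|\theta_0|+2Bt_i$, these values of $j$ cover every run.

Set $\omega_k=1+\max_{i\le k}|w_i|$. Borel–Cantelli now gives
$$\omega_k^2\le Ct_k\log t_k+C\omega_k\sqrt{t_k\log t_k}$$
for large $k$. Thus $\omega_k=O(\sqrt{t_k\log t_k})$. The estimate on $\log\pi_k$ follows from (3).

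**Part 2.** Since $D$ is affine, Part 1 and (N1) give
$$D(\bar\pi_k)=\frac{\theta_k-\theta_0-M_k}{t_k}=g+O\big(\sqrt{(\log t_k)/t_k}\big).$$
The mass of $\bar\pi_k(\cdot|s)$ outside $A_g(s)$ is $O(1/t_k)$. Hoffman's bound (1952) states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining linear constraints. Applying it to $\Pi_g$ proves Part 2.

**Values of $G$ where its gradient is small.** For $\pi\in\Pi_g$ we have $m-g=\sum_{s,a}b_s\pi(a|s)\phi(s,a)$. Consequently,
$$G(w)=\sum_sb_s\big[\mathrm{KL}_s(\pi\|\pi_{\rm ref})-\mathrm{KL}_s(\pi\|\tilde\pi_w)\big]\qquad\text{for all }w.\tag{8}$$

**Lemma 2.** *Let $Z\subseteq[-\infty,\infty]$ be the set of limits of $G(v_n)$ along sequences with $\nabla G(v_n)\to0$. Then $Z$ is a Lebesgue-null subset of $\mathbb R$. In particular, there are $c,C>0$ such that $|\nabla G|\ge c$ wherever $|G|\ge C$.*

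*Proof.* Pass to a subsequence with $\tilde\pi_{v_n}\to\pi$. Then $\pi\in\Pi_g$, and (8) shows that $G(v_n)$ tends to the finite number $\ell=\sum_sb_s\mathrm{KL}_s(\pi\|\pi_{\rm ref})$.

Let $S$ be the support of $\pi$. The numbers $\langle\phi(s,a)-\phi(s,a'),v_n\rangle$, for $a,a'\in S_s$, converge. The range of a linear map is closed, so a single vector $v^*$ realizes all their limits. Thus $\pi$ is $\tilde\pi_{v^*}$ conditioned on $S$.

Define $G_S$ like $G$, with the sums restricted to $S$. Then $\nabla G_S(v^*)=D(\pi)-g=0$, and the analogue of (8) gives $G_S(v^*)=\ell$. Hence $Z$ is contained in the critical values of finitely many $C^\infty$ functions. These form a null set by Sard's theorem. The last assertion restates $\pm\infty\notin Z$. ∎

**Part 3.** It suffices to prove $\nabla G(w_k)\to0$, since every limit point of $\pi_k$ then lies in $\Pi_g$.

Suppose $\eta_k\log k\to0$. By (7), (N3) and Grönwall's inequality, $w(t+\cdot)$ stays within $o(1)$ on $[0,1]$ of the gradient flow of $G$ started at $w(t)$. Uniformly in $0\le u\le1$, it follows that
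$$G(w(t+u))-G(w(t))=\int_t^{t+u}|\nabla G(w)|^2+o(1).\tag{9}$$
If $G(w(t))$ had no limit in $[-\infty,\infty]$, apply (5) at a level $\ell\notin Z$. Since $t\mapsto\nabla G(w(t))$ is Lipschitz, (9) would force $\nabla G(w(T_n))\to0$, giving $\ell\in Z$. So a limit exists.

If this limit were infinite, Lemma 2 and (9) would make $G(w(t))$ grow linearly. That is impossible because $G$ is Lipschitz and $w(t)=o(t)$. The limit is therefore finite, and (9) gives $\nabla G(w(t))\to0$.

Now consider expected AsymRE with $\eta L<2$. We have $\nabla^2G=-\sum_sb_s\operatorname{Cov}_{\tilde\pi_w(\cdot|s)}\phi\succeq-LI$, because a variance is at most a quarter of the squared range. Thus
$$G(w_{k+1})\ge G(w_k)+\eta(1-\eta L/2)|\nabla G(w_k)|^2-C|\epsilon_k|.$$
It follows that $G(w_k)$ has a limit in $(-\infty,\infty]$. Lemma 2 excludes $+\infty$ as before, so $\sum_k|\nabla G(w_k)|^2<\infty$.

**The converse.** Let $g$ be a strict local maximizer of $\Psi$. Choose a closed ball $U$ centered at $g$, on which $g$ is the only maximizer and which contains no element of $\mathcal G\setminus\{g\}$. Choose $\ell\notin\Psi(\mathcal G)$ with $\max_{\partial U}\Psi<\ell<\Psi(g)$. Start from $Rg$ and start the clock at $t=R$, so that $\theta(t)/t$ begins at $g$.

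There is $\varepsilon>0$ such that $\theta(t)/t$ stays in $U$ whenever $R\ge1/\varepsilon$ and $|M(t)|\le\varepsilon t$ for all $t\ge R$. Otherwise, take runs that leave $U$ with $\varepsilon_n\to0$. In the $n$th run, let $T_n$ be the last time with $\psi=\ell$ before the first exit. The functions $\psi$ are uniformly Lipschitz in $\log t$, so $\psi((1+\rho)T_n)\le\ell$ for a fixed small $\rho$. The proof of $(\star)$ applies to this sequence of runs, since it used only $o(1)$-paths with bounded starting points. It gives $\ell\in\Psi(\mathcal G)$, a contradiction.

By (4), the condition on $M$ fails with probability at most $\sum_{j\ge0}Ce^{-c\varepsilon^22^jR}$, which tends to zero. When it holds, the velocity lies in $U\cap\mathcal G$, and so equals $g$. ∎

### A.3 Proof of Theorem 2

We keep the notation of (7). If the $b_s$ are all positive or all negative, then
$$\nabla G(v_n)\to0\quad\Longrightarrow\quad\tilde\pi_{v_n}\to\pi_g.\tag{10}$$
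Indeed, let $\pi\in\Pi_g$ be a subsequential limit, and let $\pi'\in\Pi_g$. Write (8) for both policies. Since $\mathrm{KL}_s(\pi\|\tilde\pi_{v_n})\to0$ along the subsequence and $\mathrm{KL}_s(\pi'\|\tilde\pi_{v_n})\ge0$, we obtain
$$\sum_s|b_s|\mathrm{KL}_s(\pi\|\pi_{\rm ref})\le\sum_s|b_s|\mathrm{KL}_s(\pi'\|\pi_{\rm ref}).$$
Thus $\pi=\pi_g$.

#### A.3.1 Case $b_s>0$

A policy supported in $A_g$ minimizes $\langle g,D(\cdot)\rangle$. Hence $\langle g,q-g\rangle\ge0$ for all $q\in\mathcal P$, which characterizes the point of minimum norm. Convergence to $\pi_g$ follows from (10) and the proof of Theorem 1(3).

#### A.3.2 Case $b_s=0$

Here $D\equiv m$ and $\theta_k=\theta_0+t_km+M_k$. If $\sum\eta_k^2<\infty$, then $M_k$ converges almost surely and in $L^2$ to a centered vector. For expected AsymRE it is zero. The formula for the limit follows.

#### A.3.3 Case $b_s<0$

**Convergence.** Now $G$ is convex, so
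$$Q_k:=G(w_{k+1})-G(w_k)-\langle\nabla G(w_k),w_{k+1}-w_k\rangle\ge0.$$
Put $E_k=\sum_{i<k}\eta_i|\nabla G(w_i)|^2$ and $N_k=\sum_{i<k}\eta_i\langle\nabla G(w_i),\xi_i\rangle$. By (7),
$$G(w_k)=E_k+N_k+\sum_{i<k}Q_i+(\text{a convergent sequence}).$$
The predictable variation of $N_k$ is at most $CE_k$. If $E_k\to\infty$, then $N_k=o(E_k)$ and eventually $G(w_k)\ge E_k/2$. Lemma 2 then gives $E_k\ge ct_k$, contradicting $w_k=o(t_k)$.

So $E_k$ is bounded, $N_k$ converges, and $G(w_k)$ has a limit in $(-\infty,\infty]$. Since $\sum\eta_k=\infty$, the gradient tends to zero along a subsequence. By (8),
$$G(w_k)=\text{constant}+\sum_s|b_s|\mathrm{KL}_s(\pi_g\|\tilde\pi_{w_k}).$$
By (10), the last sum tends to zero along that subsequence, and hence along the whole sequence. Therefore $\pi_k\to\pi_g$, and also $\sum Q_k<\infty$.

**The support.** Suppose $I=\{(s,a):a\in A_g(s),\ \pi_g(a|s)=0\}$ is nonempty. Choose $a_s\in\operatorname{supp}\pi_g(\cdot|s)$. Let $P$ be the orthogonal projection onto the orthogonal complement of all feature differences within these supports. For $(s,a)\in I$, set
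$$d_{s,a}=P\big(\phi(s,a_s)-\phi(s,a)\big).$$
Log-ratios within the supports converge, so $w_k-Pw_k$ is bounded. Since $\pi_k(a|s)\to0$ on $I$, it follows that $\langle d_{s,a},w_k\rangle\to+\infty$.

Let $u$ be the point of minimum norm in the convex hull of the $d_{s,a}$. It is deterministic once $g$ is fixed. We have $Pu=u$, $\langle u,w_k\rangle\to+\infty$ and $\langle u,d_{s,a}\rangle\ge0$. Hence
$$\langle u,\nabla G(w)\rangle=-\sum_{(s,a)\in I}|b_s|\,\tilde\pi_w(a|s)\langle u,d_{s,a}\rangle\le0.$$
Equation (7) gives $\langle u,w_k\rangle\le C+\langle u,M_k\rangle$. A martingale with bounded increments tends to $+\infty$ with probability zero. Thus a velocity with $I\ne\emptyset$ has probability zero.

**Collapse.** Assume the additional hypotheses of the theorem. Take $a,a'\in A_g(s)$ and put $v=\phi(s,a)-\phi(s,a')$. Then
$$\nabla^2G(w)\succeq|b_s|\,\tilde\pi_w(a|s)\tilde\pi_w(a'|s)\,vv^\top.$$
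Both probabilities have positive limits along $w_k$. As the steps are bounded, they stay bounded below on the segments $[w_k,w_{k+1}]$. Since $\langle g,v\rangle=0$, we get $Q_k\ge c\langle\theta_{k+1}-\theta_k,v\rangle^2$, so these squares are summable.

Let $\bar\phi$ be the mean feature under $\pi_k(\cdot|s)$. Each of $a,a'$ is sampled with a fixed positive probability and has nonzero advantage. The conditional expectation of $\langle\theta_{k+1}-\theta_k,v\rangle^2$ is therefore at least
$$c\eta_k^2\big(\langle\phi(s,a)-\bar\phi,v\rangle^2+\langle\phi(s,a')-\bar\phi,v\rangle^2\big)\ge\tfrac c2\eta_k^2|v|^4.$$
These conditional expectations must also be summable. Since $\sum\eta_k^2=\infty$, we conclude that $v=0$.

**The possible velocities.** The maximizers of $\langle g,\cdot\rangle$ on $\mathcal P$ form the face
$$m+\sum_s|b_s|\operatorname{conv}\{\phi(s,a):a\in A_g(s)\}.$$
We have shown that a velocity of positive probability is the only point of this face. Conversely, if the face is $\{g\}$, then $h(z)=\langle g,z\rangle$ near $g$. So $g$ is a strict local maximizer of $\Psi$, and it occurs by Theorem 1.

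It remains to show that the face is $\{g\}$ exactly when $g$ locally maximizes the norm on $\mathcal P$. If some $q\in\mathcal P\setminus\{g\}$ has $\langle g,q-g\rangle\ge0$, the norm strictly increases from $g$ toward $q$. Otherwise, since $\mathcal P$ is a polytope, $\langle g,q-g\rangle\le-c|q-g|$ on $\mathcal P$, and $g$ is a local maximizer. ∎

### A.4 Proof of Theorem 3

Here $D(\pi)=\alpha-b\pi$, so $\Pi_g$ is a single policy when $b\ne0$. If $y_k$ is the $k$th sample, the log-ratio $X_k=\log(\pi_k(y)/\pi_k(y'))$ of two distinct arms satisfies
$$X_{k+1}-X_k=\eta_k(r(y_k)-V)\big(\mathbf 1_{y_k=y}-\mathbf 1_{y_k=y'}-\pi_k(y)+\pi_k(y')\big).\tag{11}$$

#### A.4.1 Case $V<V^\mu$

Let $\pi\in\Pi_g$ and $\tau=\max_yg_y$. On the support of $\pi$ we have $\alpha_y-b\pi(y)=\tau$, and elsewhere $\alpha_y\le\tau$. Thus $\pi=\pi^*$ and $g_y=\min(\alpha_y,\tau)$. Theorem 1 gives both displayed estimates, and convergence when $\eta_k\log k\to0$.

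For necessity, suppose the schedule is nonincreasing and $\eta_{K_n}\ge c/\log K_n$ along a strictly increasing sequence of integers $K_n$. Let $y,y'$ be two atoms of $\pi^*$. Since $b=\sum_z(\alpha_z-\tau)^+\ge b-|Y|\tau$, we have $\tau\ge0$, and so $r(y)>V$. Put
$$\ell_n=\Big\lfloor\frac{\log K_n}{2\log(1/\mu(y))}\Big\rfloor.$$
A block of $\ell_n$ samples consists entirely of $y$ with probability at least $K_n^{-1/2}$. For large $n$, the interval $[K_n/2,K_n]$ contains at least $K_n/(3\ell_n)$ disjoint blocks. By Borel–Cantelli, almost surely one of them consists entirely of $y$, for every large $n$.

If $\pi_k$ converges, its limit is that of $\bar\pi_k$, namely $\pi^*$. By (11), $X_k$ then increases across each such late block by at least $\ell_n\eta_{K_n}(r(y)-V)\pi^*(y')$. This quantity is bounded away from zero, contradicting convergence of $X_k$.

#### A.4.2 Case $V=V^\mu$

Here $g=\alpha$. Theorem 1 gives the exponential decay, and Theorem 2 gives convergence when $\sum\eta_k^2<\infty$.

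Let $y,y'$ be distinct elements of $Y^*$. Since $r$ is nonconstant, $\alpha_y=\alpha_{y'}>0$. By (11), $X_k$ is a martingale with bounded increments. With $q=\pi_k(y)-\pi_k(y')$, the conditional variance of its increment is at least
$$c\eta_k^2\big[(1-q)^2+(1+q)^2\big]\ge2c\eta_k^2.$$
If $\sum\eta_k^2=\infty$, every such log-ratio is almost surely unbounded below. A limit policy would give positive mass to some $y\in Y^*$, which would bound the log-ratios of $y$ from below. So no limit exists.

#### A.4.3 Case $V>V^\mu$

Theorem 2 gives convergence to $\pi_g$, with $g=\alpha+|b|\pi_g$ and $\operatorname{supp}\pi_g=\arg\max_yg_y$. It also gives the assertion about point masses.

Let $y$ be in the support. If $y'$ is in the support, then $g_y=g_{y'}>\alpha_{y'}$. Otherwise $g_y>g_{y'}=\alpha_{y'}$. In both cases $\alpha_y+|b|\ge g_y>\alpha_{y'}$, so $y\in Y_c$.

Conversely, for $y\in Y_c$, the vector $g=\alpha+|b|e_y$ has its unique largest coordinate at $y$. Hence $h(z)=\langle g,z\rangle$ near $g$, and $g$ is a strict local maximizer of $\Psi$. By Theorem 1, the run started at $Rg$ converges to the point mass at $y$ with probability tending to one as $R\to\infty$. ∎
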